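# Hyperspectral Super-Resolution Without Registration: Recoverability Limits Under Endmember Variability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperspectral super-resolution (HSR) combines a hyperspectral image (HSI) and a multispectral image (MSI) into one image with fine spatial and spectral detail. Ding and Fu showed that the block-term model with $R$ terms of rank $(L,M,N)$ accommodates endmember variability and guarantees recovery from noiseless, co-registered images. They left open how to proceed without registration and without given ranks. This paper determines how much registration the model needs.

Without noise, it needs none. Consider $Q$ hyperspectral pixels from separated locations, each with its own unknown gain and $d$ unknown parameters of position and blur. Under explicit size conditions, these pixels and the MSI determine a generic image up to scale if $Q(RN-1-d)>(RN)^2-1$. They do not if the inequality is reversed.

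With MSI noise of variance $\sigma^2$, suppose that each hyperspectral pixel is located only to within a $w\times w$ window. For random scenes, small $\sigma$ and $w^2\le Q$, the minimax mean squared error is of order $\sigma^2+w^2/Q$, uniformly in the image size. A polynomial-time algorithm attains this rate without being given the ranks, the blur, the warp or the spectral response.

**Keywords.** hyperspectral super-resolution, unregistered fusion, endmember variability, block-term decomposition, minimax rate.

## 1. Introduction

A spectral camera can spend its photon budget on narrow bands or on small pixels. The first choice gives a hyperspectral image (HSI) and the second a multispectral image (MSI). Hyperspectral super-resolution (HSR) merges one of each into a super-resolution image (SRI) that has both qualities [2].

Much of the recoverability theory for HSR comes from coupled tensor decomposition (CTD). Guarantees are known for the canonical polyadic model [3], the Tucker model [4] and the rank-$(L,L,1)$ model [5]. The last expresses the linear mixture model (LMM), in which each material has one fixed spectrum. Real materials change their spectra from pixel to pixel, an effect called endmember variability (EV).

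Ding and Fu [1] captured EV with rank-$(L,M,N)$ block terms [6]. In this LMN model, each of $R$ materials has an $N$-dimensional space of spectra. They gave conditions under which a generic LMN image is determined by a noiseless, co-registered pair with known spectral response.

### 1.1 Challenges in Unregistered HSR

Two questions close [1]: how to avoid specifying the ranks, and how to obtain recoverability for unregistered images.

The second meets a structural obstacle. The usual CTD model needs the spatial degradation to act separately on rows and columns. Rotation, parallax and scan-line jitter destroy this property, and the HSI need no longer be a low-rank block-term tensor. Computational methods exist for unregistered or uncalibrated data [7, 8, 10]. The closest guarantee is due to Song, Shrestha and Fu [9]. They recover the SRI over the MSI's field under the LMM, assuming a known spectral response and abundance maps of low rank on both grids. Under a further generative model they also recover the HSI's field, which is not considered here.

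The first question is tied to noise. Without noise, hidden blocks can be read from the null space of a linear system [11, 12, 13]. The accuracy of such methods under noise depends on an instance-dependent spectral gap. In HSR the number of MSI bands stays fixed while the image and its spatial ranks grow. To our knowledge, no guarantee at constant signal-to-noise ratio was available for LMN-based HSR in this regime.

### 1.2 Contributions

- **Exact Recovery From Unregistered Spectra.** A short unordered list of spectra, with unknown locations, blurs and gains, determines the SRI up to scale. The spectral response is unknown, and the HSI needs no tensor structure. The required number of spectra is exact, apart from one equality case (Theorems 1 and 2).

- **Stable LMN Analysis Without Ranks.** From a noisy MSI we compute a space of images that nearly contains every band of the SRI. Neither its expected dimension nor the relative error grows with the image size (Theorem 3).

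- **The Optimal Tolerance to Misregistration.** The resulting algorithm has mean squared error $O(\sigma^2+w^2/Q)$, and no estimator does better (Theorems 4 and 5). Thus every HSI pixel may be displaced in its own way by $o(\sqrt Q)$ MSI pixels.

Several tools are borrowed. The dimension count in Theorem 1 is in the spirit of unlabeled sensing [14]. The linear system in our algorithm is of the type used in [11, 12, 13], and its averaging step resembles regression with mislinked records [15]. Theorem 3 is related to quantum expansion [18]. Its proof uses the polynomial method of [16, 17] and the reflection functors of [19].

**Notation.** Tensors are underlined, $\times_n$ is the mode-$n$ product, and $\circ$ is the outer product. For matrices, $\|\cdot\|$ is the spectral norm, while inner products and distances are Frobenius. The symbol $\operatorname{tr}$ is the normalized trace. Plain $c$ and $C$ are positive constants that may change from line to line.

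## 2. Background

### 2.1 Problem Setting of Unregistered HSR

Let $\underline Y_{\rm S}\in\mathbb R^{I\times J\times K_{\rm H}}$ be the scene. The MSI covers an $I_{\rm M}\times J_{\rm M}$ rectangle, on which $\underline Y_{\rm M}=\underline Y_{\rm S}\times_3P_{\rm M}$ with $P_{\rm M}\in\mathbb R^{K_{\rm M}\times K_{\rm H}}$. The SRI is the scene restricted to that rectangle.

The HSI is a finite list of spectra
$$y_q=\sum_{i,j}p_q(i,j)\,\underline Y_{\rm S}(i,j,:).\tag{1}$$
We call $p_q\in\mathbb R^{I\times J}$ the *footprint* of pixel $q$. It encodes position, blur and gain. In the co-registered model, the footprints are outer products of rows of two fixed matrices. Here they are only assumed to be *local*, meaning nonzero and supported in some $w\times w$ window.

### 2.2 The LMN Model and Its Features

Let $\mathbf A_r\in\mathbb R^{I\times L}$, $\mathbf B_r\in\mathbb R^{J\times M}$ and $\mathbf C_r\in\mathbb R^{K_{\rm H}\times N}$. Let $\mathbf D_{r,1},\dots,\mathbf D_{r,N}\in\mathbb R^{L\times M}$ be the slices of the $r$th core. The LMN model is
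$$\underline Y_{\rm S}=\sum_{r=1}^R\sum_{n=1}^NS_{r,n}\circ\mathbf C_r(:,n),\qquad S_{r,n}=\mathbf A_r\mathbf D_{r,n}\mathbf B_r^\top.\tag{2}$$
Put $\mathbf A=[\mathbf A_1,\dots,\mathbf A_R]$, and define $\mathbf B$ and $\mathbf C$ likewise. There are $\rho=RN$ *feature images* $S_{r,n}$. With
$$\Phi(p)=(\langle S_{r,n},p\rangle)_{r,n}\in\mathbb R^\rho,$$
equation (1) reads $y_q=\mathbf C\Phi(p_q)$.

As in [1], the exact analysis uses the conditions
$$I_{\rm M}\ge LR,\qquad J_{\rm M}\ge MR,\qquad LM\ge N\ge\max\{\lceil L/M\rceil+\lceil M/L\rceil,\,3\}.\tag{3}$$

**Lemma 1** ([11, Corollary 2.6], as quoted in [1]). *Under (3), let an $I_{\rm M}\times J_{\rm M}\times N$ tensor be a sum of $R$ terms $\underline{\mathbf D}_r\times_1\mathbf A_r\times_2\mathbf B_r$, with absolutely continuously distributed factors and $L\times M\times N$ cores. Almost surely, every decomposition of this format has the same pairs of column spaces of $\mathbf A_r$ and $\mathbf B_r$, up to order.*

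## 3. Exact Recovery Without Registration

### 3.1 Formulation

A *degradation model with $e$ parameters* is a countable collection of $C^1$ maps
$$\theta\mapsto(\psi_1(\theta),\dots,\psi_Q(\theta)),$$
each defined on an open subset of $\mathbb R^e$. The values $\psi_q(\theta)$ are local footprints inside the MSI's field. Discrete unknowns, such as window positions and pixel order, select a map and cost no parameters. The gains are additional unknowns.

We seek an LMN tensor $\underline Y'$ of the given format, a matrix $P'_{\rm M}$, footprints $p'_q=g_q\psi_q(\theta)$ from the model, and a choice of $Q$ HSI spectra, relabeled $y_1,\dots,y_Q$, such that
$$\underline Y'\times_3P'_{\rm M}=\underline Y_{\rm M},\qquad \sum_{i,j}p'_q(i,j)\underline Y'(i,j,:)=y_q\quad(q\le Q),\qquad \operatorname{rank}[y_1,\dots,y_Q]=\rho.\tag{4}$$

Call a family of footprints *separated* if the indices of the nonzero rows of different members differ by at least $2w-1$.

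### 3.2 Recoverability Guarantees

**Theorem 1 (Exact recovery).** *Fix any local true footprints and any $P_{\rm M}$ of rank at least $N$. Draw the factors in (2) from an absolutely continuous joint distribution. Assume (3), $K_{\rm H}\ge\rho$, $L\ge w+2N-1$, $M\ge w+1$, and*
$$Q(\rho-1)\ge\rho^2+e.\tag{5}$$
*Then, almost surely, the following holds for every solution of (4). If the fitted footprints are separated, or the true footprints of the chosen spectra are separated, then $\underline Y'$ is a nonzero multiple of the SRI.*

*Such a solution exists almost surely if $Q$ of the true footprints are separated and belong to the model up to gains.*

The proof is in Appendix A. The other HSI pixels may violate the model or lie outside the MSI's field, and one need not know which pixels these are. The scale ambiguity is unavoidable when $P_{\rm M}$ and the gains are unknown. Knowing $P_{\rm M}$ removes it.

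If every pixel has its own $d$ parameters, then $e=dQ$ and (5) becomes
$$Q(\rho-1-d)>\rho^2-1.$$
This count cannot be improved, except possibly at equality.

**Theorem 2 (Converse).** *Let the HSI consist of $Q$ spectra with footprints $g_q\psi_q(\theta_q)$, where $\theta_q$ ranges over an open subset of $\mathbb R^d$. Suppose that each $\psi_q$ is real-analytic and supported in a fixed $w\times w$ window, and that $\psi_q$ and its $d$ partial derivatives are linearly independent. Assume $L,M\ge w$, $K_{\rm H}\ge\rho\ge2$, and*
$$Q(\rho-1-d)<\rho^2-1.$$
*Then, for almost every scene with linearly independent feature images on the MSI's field and almost every $(g,\theta)$, the SRI is not determined up to scale. Another LMN image, with nearby footprints and spectral response, produces the same MSI and HSI.*

The proof is in Appendix B.

**Remark 1.** EV helps with registration. An HSI pixel can carry up to $RN-2$ private unknowns besides its gain, and no number of pixels allows more. Under the LMM, where $N=1$, the limit is at most $R-2$.

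For example, take four materials, and give each pixel an unknown position and an unknown truncated anisotropic Gaussian blur, so that $d=5$. Under the LMM, recovery in this setting is impossible. With $N=4$, 26 separated spectra suffice and 25 do not.

**Remark 2.** Shared unknowns are counted once in $e$. An arbitrary common kernel, separable or not, therefore adds at most $w^2$ to the right side of (5).

## 4. Algorithm Design and Recovery Under Noise

### 4.1 A Random LMN Model

From now on the MSI covers the whole scene, and the HSI has $Q$ pixels. The image size grows with an integer $m$, while the numbers of materials and bands stay fixed.

**(A1) Format.** Material $r$ has spatial ranks $L_r=l_rm$ and $M_r=tL_r$, where $l_r$ and $tl_r$ are fixed positive integers. Also $R\ge2$ and $I,J\le\kappa m$ for a fixed $\kappa\ge2$. Either
$$N\ge4\ \text{ and }\ N>t+1/t,\qquad\text{or}\qquad N=3\ \text{ and }\ t=1.\tag{6}$$

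**(A2) Factors.** The cores have independent $\mathcal N(0,1)$ entries. The matrices $\mathbf A$ and $\mathbf B$ have full column rank, with singular values in $[1/\kappa,\kappa]$. The matrices $P_{\rm M}$ and $\mathbf C$ are fixed, and each $P_{\rm M}\mathbf C_r$ has rank $N$.

**(A3) Orientation, mismatch and noise.** We have $\mathbf A=U\mathbf A^\circ$ and $\mathbf B=V\mathbf B^\circ$, with deterministic $\mathbf A^\circ,\mathbf B^\circ$ and Haar orthogonal $U,V$ independent of each other and of the cores. Band $k$ of the SRI may deviate from (2) by $UE_kV^\top$, where $E_k$ is any function of the cores with $\|E_k\|\le\sigma\sqrt m$. Independent Gaussian noise of variance $\sigma^2$ is added to each MSI entry, and of variance $\sigma_{\rm H}^2$ to each HSI entry.

**(A4) Footprints.** Each $p_q$ is nonnegative, sums to one, and is supported in a *known* $w\times w$ window $W_q$. The footprints may be random but are independent of everything else, and $\mathbb E\|\sum_qp_q\|_F^2\le\kappa Q$.

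The last inequality holds if no MSI pixel receives total weight above $\kappa$. The window size $w$ now measures the registration uncertainty and may grow with $m$. Within its window, each footprint is arbitrary.

No spectral separation is assumed, so all the matrices $P_{\rm M}\mathbf C_r$ may coincide. Constants below depend on $R,N,l_r,t,\kappa$, the numbers of bands, $P_{\rm M}\mathbf C$, $\|P_{\rm M}\|$ and $\|\mathbf C\|$. They never depend on $m$, $w$, $Q$ or $\sigma$.

### 4.2 The Algorithm

The inputs are the two images, the windows and a threshold $\tau\sqrt m$.

1. Let $\hat U$ and $\hat V$ hold the left singular vectors of the mode-1 and mode-2 unfoldings of $\underline Y_{\rm M}$ whose singular values exceed $\tau\sqrt m$. Set $Y_k=\hat U^\top\underline Y_{\rm M}(:,:,k)\hat V$.

2. Define $\mathcal L(Z,Z')=m^{-1/2}(ZY_k-Y_kZ')_{k\le K_{\rm M}}$. Let $\mathcal V$ be spanned by the eigenvectors of $\mathcal L^\top\mathcal L$ with eigenvalue at most $\tau^2$.

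3. Set $\mathcal W=\operatorname{span}\{\hat UZY_k\hat V^\top:(Z,Z')\in\mathcal V,\ k\le K_{\rm M}\}$.

4. Spread each HSI pixel over its window and project:
$$\hat{\underline Y}(:,:,k)=\operatorname{Proj}_{\mathcal W}\Big(\frac{IJ}{Q}\sum_{q=1}^Qy_q(k)\,\mathbf 1_{W_q}\Big).$$

The main cost is one symmetric eigenproblem of order $O(m^2)$.

### 4.3 Error Guarantees

**Theorem 3 (Stable feature extraction).** *Assume (A1) and (A2). There are constants $\tau_0,c,C$ and a function $\mathsf n$ of the cores with $\mathbb E\,\mathsf n\le C$ such that the following holds with probability at least $1-Ce^{-cm}$ over the cores.*

*Let $0<\tau\le\tau_0$ and $\sigma\le c\tau$. Perturb each band of the noiseless LMN MSI by an arbitrary matrix of spectral norm at most $\sigma\sqrt m$. Then Steps 1–3 give*
$$\dim\mathcal W\le\mathsf n,\qquad \operatorname{dist}(S_{r,n},\mathcal W)\le C\sigma m/\tau\quad\text{for all }r,n.$$

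The proof is in Appendix C. Since $\|S_{r,n}\|_F\asymp m$, the relative error is $O(\sigma/\tau)$.

**Remark 3.** For $N\ge4$, condition (6) is weaker than the lower bound on $N$ in (3). It is also sharp for the boundedness of $\dim\mathcal V$. If $N<t+1/t$, counting unknowns shows that the equations $Z\mathbf D_{r,n}=\mathbf D_{r,n}Z'$ have a solution space of dimension at least $cm^2$.

Write $\mathrm{MSE}=\mathbb E\|\hat{\underline Y}-\underline Y_{\rm S}\|_F^2/(IJ)$.

**Theorem 4 (Unregistered recovery under noise).** *Assume (A1)–(A4) and fix $0<\tau\le\tau_0$. For all $m,w,Q$ and all $\sigma\le c\tau$, the algorithm satisfies*
$$\mathrm{MSE}\le C\Big(\frac{\sigma^2}{\tau^2}+(1+\sigma_{\rm H}^2)\frac{w^2}{Q}\Big).$$

**Theorem 5 (Optimality).** *Take any format in (A1), with $K_{\rm H}=\rho$ and $K_{\rm M}=N$. In (A2) and (A3), let $\mathbf A^\circ,\mathbf B^\circ$ have orthonormal columns, let $E_k=0$ and $\sigma\le1$, and fix $\sigma_{\rm H}>0$. Let $W_1,\dots,W_Q$ be any distinct windows. Let the $p_q$ be unit masses at independent uniform pixels of these windows, which satisfies (A4). The following hold with $c$ depending also on $\sigma_{\rm H}$.*

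*(a) For every estimator there is an orthogonal $\mathbf C$ such that, with $P_{\rm M}=[I_N,\dots,I_N]\mathbf C^\top$,*
$$\mathrm{MSE}\ge c\big(\sigma^2+\min\{1,w^2/Q\}\big).$$

*(b) If $L_1=L_2$ and $Q\le cw^2$, the worst-case MSE is at least $c$ even for estimators that know $P_{\rm M}$.*

The proofs are in Appendices D and E. The constant in Theorem 4 is uniform over the family in Theorem 5, because $P_{\rm M}\mathbf C$ is the same throughout that family.

## 5. Conclusion and Future Works

Under the LMN model, the MSI supplies all the spatial structure, and the HSI only has to attach spectra to $RN$ feature images. Without noise, this takes a short list of spectra and no knowledge of their locations. With noise, coarse locations are both necessary and sufficient, and the price of the remaining uncertainty is of order $w^2/Q$.

The results have several limits. They are theoretical, and no experiments are reported. Both positive results need $N\le K_{\rm M}$. Theorem 1 gives no efficient algorithm, and $Q$ separated footprints of height $w$ occupy about $3wQ$ rows. Theorem 4 concerns zero-mean, randomly oriented scenes, and its constants are not explicit. The case $N=3$ with $L\ne M$ is not covered under noise. Extensions to spatially smooth scenes and to $LR>I_{\rm M}$ would bring the theory closer to field data.

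## Appendix A. Proof of Theorem 1

It suffices to prove the claims for Lebesgue-almost every choice of factors. For $\alpha\in\mathbb R^N$, write $\mathbf D_r(\alpha)=\sum_n\alpha_n\mathbf D_{r,n}$.

**Lemma A.1.** *For almost every $\mathbf B$ and cores, the following holds. Let $x^\top$ be any row of a true footprint, zero rows included. Let $x'$ be supported on $w$ consecutive entries. Then, for all $r$ and all $\alpha,\beta\in\mathbb R^N$,*
$$\mathbf D_r(\beta)\mathbf B_r^\top x'=\mathbf D_r(\alpha)\mathbf B_r^\top x\quad\Longrightarrow\quad\beta\otimes x'=\alpha\otimes x.$$

*Proof.* There are finitely many choices of $x$ and of the support of $x'$, so fix one. All admissible $x'$, together with $x$, span a space of dimension at most $w+1\le M$. A generic $\mathbf B_r^\top$ is injective on it.

The tensors $\beta\otimes\mathbf B_r^\top x'-\alpha\otimes\mathbf B_r^\top x$ form a semialgebraic cone of dimension at most $(N+w-1)+N\le L$. The core is a generic linear map $\mathbb R^N\otimes\mathbb R^M\to\mathbb R^L$, so its kernel meets this cone only at zero. ∎

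Fix such $\mathbf B$ and cores. Let $z_q=\Phi(p_q)$ denote the features of the true footprints.

**Step 1: Reduction to one matrix.** Choose $T$ such that $TP_{\rm M}$ has $N$ rows and rank $N$. Generically each $TP_{\rm M}\mathbf C_r$ is invertible, so Lemma 1 applies to $\underline Y_{\rm M}\times_3T$. Hence a solution of (4) has the true spatial column spaces, up to order. The spaces of the $\mathbf A_r$ are independent, so the solution splits the MSI into the true $R$ terms.

The bands of the $r$th MSI term span the $N$-dimensional space $\operatorname{span}_nS_{r,n}$. The bands of the $r$th term of $\underline Y'$ span a space that contains this one and has dimension at most $N$. Thus $\underline Y'$ has the form (2) with the true features and some matrix $\mathbf C'$.

The remaining equations read $\mathbf C'\Phi(p'_q)=\mathbf Cz_q$. The rank condition gives $\mathbf C'=\mathbf CG^{-1}$ with $G$ invertible, and
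$$F_q:=g_q\Phi(\psi_q(\theta))-Gz_q=0,\qquad q=1,\dots,Q.\tag{7}$$
We must show that $G$ is scalar. By countability, we may fix the chosen spectra and one map of the model.

**Step 2: General position.** For $\omega=(\omega^1,\dots,\omega^R)\in\mathbb R^\rho$,
$$\omega^\top\Phi(p)=\sum_r\sum_i\mathbf A_r(i,:)\,\mathbf D_r(\omega^r)\mathbf B_r^\top p(i,:)^\top.\tag{8}$$
Let $\omega\ne0$ and let $p$ be local. Lemma A.1 with $\alpha=0$ shows that (8) is a nonzero linear form in $\mathbf A$. It involves only the rows that $p$ meets.

Consequently, for every set $\mathcal S$ of true footprints with disjoint rows, the linear map $\mathbf A\mapsto(z_q)_{q\in\mathcal S}$ is onto. After discarding a null set of $\mathbf A$, any $\rho$ or fewer of these vectors are independent. Since (5) forces $Q>\rho$, this also proves the existence claim.

We further claim the following, outside a null set. Suppose that $|\mathcal S|\ge\rho+2$, that $\pi$ permutes $\mathcal S$, and that an invertible $G$ satisfies $Gz_q\propto z_{\pi(q)}$ for $q\in\mathcal S$. Then $G$ is scalar.

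To see this, take $K\subset\mathcal S$ of size $\rho-2$ and four further indices $i,j,k,l$. Let brackets denote determinants of the corresponding vectors. The ratio
$$\frac{[K,i,j]\,[K,k,l]}{[K,i,k]\,[K,j,l]}$$
is unchanged by $G$ and by rescaling the vectors. It is therefore unchanged by $\pi$. Outside a null set, this must be an identity of rational functions.

Determinants with different index sets are non-proportional irreducible polynomials. So $\pi$ preserves the pair of index sets in the numerator, and hence their intersection $K$. This holds for every $K$, and $\rho-2\ge1$, so $\pi$ is the identity. Then $G$ has $\rho+1$ eigenvectors in general position and is scalar.

**Step 3: Every false solution is a regular point.** Consider a solution of (7) with nonscalar $G$ and with one of the two footprint families separated. We claim that the derivative of $F=(F_q)_q$ with respect to $(\mathbf A,G,g)$ is onto.

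Suppose instead that a nonzero covector $(\omega_q)_q$ annihilates it. Let $\mathcal S=\{q:\omega_q\ne0\}$. Each $p'_q$ is nonzero, because $Gz_q\ne0$. The derivative in $\mathbf A$ gives the following identity of linear forms in $\mathbf A$:
$$\sum_{q\in\mathcal S}\omega_q^\top\Phi(p'_q)=\sum_{q\in\mathcal S}(G^\top\omega_q)^\top\Phi(p_q).\tag{9}$$

All terms are nonzero. Each term of the separated family must therefore share a row with a term of the other family. A local footprint shares rows with at most one member of a separated family. Both sides have $|\mathcal S|$ terms, so row sharing defines a perfect matching $p'_q\leftrightarrow p_{\pi(q)}$, where $\pi$ permutes $\mathcal S$.

By separation, different matched pairs occupy disjoint rows, so (9) splits into one identity per pair. Applying Lemma A.1 to every row and every $r$ gives
$$\omega_q\otimes p'_q=(G^\top\omega_{\pi(q)})\otimes p_{\pi(q)}.$$
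Hence $p'_q\propto p_{\pi(q)}$ and $Gz_q\propto z_{\pi(q)}$. The true footprints in $\mathcal S$ have disjoint rows, so Step 2 applies to $\mathcal S$.

The derivatives in $G$ and $g_q$ give
$$\sum_{q\in\mathcal S}\omega_qz_q^\top=0,\qquad\omega_q^\top Gz_q=0.$$
There are three cases.

- If $|\mathcal S|\le\rho$, the first equation contradicts the independence of the $z_q$.
- If $|\mathcal S|=\rho+1$, it gives $\omega_q=s_q\omega$ with all $s_q\ne0$. The second equation then makes $G^\top\omega$ orthogonal to a spanning set, so $\omega=0$.
- If $|\mathcal S|\ge\rho+2$, Step 2 makes $G$ scalar.

Each case is a contradiction, which proves the claim.

**Step 4: Counting.** The regular zeros of $F$ in the variables $(\mathbf A,G,g,\theta)$ form a $C^1$ manifold of dimension
$$\dim\mathbf A+\rho^2+Q+e-\rho Q.$$
By (5), this is at most $\dim\mathbf A$. Sard's theorem for the projection to $\mathbf A$ shows that almost every fiber is countable. But one false solution generates a continuum of them through $(G,g)\mapsto(sG,sg)$, all regular by Step 3. So almost every $\mathbf A$ admits none. ∎

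## Appendix B. Proof of Theorem 2

Since $L,M\ge w$, the map $\mathbf D_{r,n}\mapsto S_{r,n}|_W$ is generically onto for each window $W$. So $\Phi$ restricted to a window is a generic linear map to $\mathbb R^\rho$. By Fubini's theorem, for almost every scene and parameter, the map
$$(g,\theta)\mapsto Z=[z_1,\dots,z_Q]$$
has derivative of rank $Q\min\{d+1,\rho\}$.

We find a nonscalar $G$ near the identity such that $GZ$ is attained by nearby parameters.

If $d+1\ge\rho$, the map is a submersion and every $G$ near the identity works. If $\operatorname{rank}Z<\rho$, choose a nonscalar $G$ with $GZ=Z$.

Otherwise the map is an immersion. Compose it with the map sending $Z$ to its row space, in a Grassmannian of dimension $\rho(Q-\rho)$. By analyticity, the composition has constant rank near almost every point. Its local fibers have dimension at least
$$Q(d+1)-\rho(Q-\rho)\ge2.$$
Distinct points of a local fiber give $GZ$ with distinct $G$, and scalars account for only one dimension. So some $G$ is nonscalar.

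Set $\mathbf C'=\mathbf CG^{-1}$, and choose $P'_{\rm M}$ near $P_{\rm M}$ with $P'_{\rm M}\mathbf C'=P_{\rm M}\mathbf C$. Both images are unchanged, while the new SRI is not a multiple of the old one. ∎

## Appendix C. Proof of Theorem 3

We compare $\mathcal L$ with an infinite-dimensional limit. On a full Fock space $\mathcal F$, take creation operators $\ell_i,\ell'_i$. These are isometries with mutually orthogonal ranges. The operators $c_i=\ell_i+\ell_i'^*$ are called *circular*.

Two standard facts of free probability are used [20]. The vacuum state is a faithful trace on the $C^*$-algebra of the $c_i$. It gives the limiting mixed moments of independent $m\times m$ matrices with i.i.d. centered Gaussian entries of variance $1/m$.

### C.1 Boundedly Many Outliers

**Lemma C.1.** *Let $G_1,\dots,G_s$ be independent $m\times m$ matrices with independent $\mathcal N(0,1/m)$ entries. Fix a self-adjoint noncommutative polynomial with matrix coefficients. Let $P_m$ be its value at $G_i\otimes I$, $I\otimes G_i$ and their transposes. Let $P_\infty$ be its value at $c_i\otimes1$, $1\otimes c_i$ and their adjoints.*

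*If $P_\infty\succeq\beta$ and $\beta'<\beta$, then the expected number of eigenvalues of $P_m$ in $(-\infty,\beta']$ is bounded in $m$.*

*Proof.* After adding a constant, assume that the spectrum of $P_\infty$ lies in $[-b,b]$, with $b\ge1$ and $\beta=-b$.

**Step 1: An expansion in $1/m$.** This step follows [16, 17]. Let $\gamma=\max_i\|G_i\|$, so that $\Pr(\gamma>2+u)\le se^{-mu^2/2}$. Choose $K\ge b$ with $\|P_m\|\le K\max\{1,\gamma/4\}^{\deg P}$.

Let $h$ be a polynomial of degree at most $k$, where $k\ge1$, and let $\|h\|$ be its supremum on $[-K,K]$. Outside that interval, $|h(x)|\le(2|x|/K)^k\|h\|$. Therefore
$$\mathbb E\big[|\operatorname{tr}h(P_m)|;\ \gamma>4\big]\le Ce^{-m}\|h\|\qquad(m\ge Ck).\tag{10}$$

By Wick's formula, $\mathbb E\operatorname{tr}h(P_m)=\Psi(1/m)$ for a polynomial $\Psi$ of degree at most $Ck$. Write $\nu_0(h)=\Psi(0)$ and $\nu_1(h)=\Psi'(0)$. Then $\nu_0$ is the spectral law of $P_\infty$.

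Take $m_0=C'k^2$ with a large integer $C'$. Every point of $[0,1/m_0]$ lies within $m_0^{-2}$ of some $1/m$ with $m\ge m_0$, and $|\Psi(1/m)|\le C\|h\|$ by (10). On this interval, Markov's inequality reads $\sup|\Psi'|\le Ck^2m_0\sup|\Psi|$. For large $C'$, these facts give in turn
$$\sup|\Psi|\le C\|h\|,\qquad\sup|\Psi'|\le Ck^4\|h\|,\qquad\sup|\Psi''|\le Ck^8\|h\|.$$
Hence
$$\Big|\mathbb E[\operatorname{tr}h(P_m);\gamma\le4]-\nu_0(h)-\frac{\nu_1(h)}m\Big|\le\frac{Ck^8\|h\|}{m^2}.\tag{11}$$
For $m<m_0$, the same bound follows by bounding the three terms separately.

The Chebyshev coefficients of a smooth function decay faster than any power. So $\nu_1$ extends to a compactly supported distribution, and the left side of (11) is $O(m^{-2})$ for every smooth $h$.

**Step 2: The support of $\nu_1$.** We show that $|\nu_1(x^j)|\le Cj^2b^j$.

Each monomial contributes a product of two normalized traces, one for each tensor factor. Wick pairings that join the two traces contribute $O(m^{-2})$. So $\nu_1$ is unchanged if the two factors use independent copies of the $G_i$.

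In that model, replace each entry by a centered complex Gaussian $z$ with $\mathbb E|z|^2=1/m$ and $\mathbb Ez^2=u/m$, and replace transposes by adjoints. Call the result $P_{m,u}$. The real model is $u=1$. At $u=0$, only even powers of $1/m$ occur. Gaussian integration by parts gives
$$\frac{d}{du}\mathbb E\operatorname{tr}P_{m,u}^j=\frac1{2m}\sum_z\mathbb E\,(\partial_z^2+\partial_{\bar z}^2)\operatorname{tr}P_{m,u}^j.$$

Each term inserts the same matrix unit $e_{ik}$ twice in the same tensor factor, and $\sum_{i,k}e_{ik}Xe_{ik}=X^\top$. So the right side is a sum of at most $Cj^2$ terms $m^{-1}\mathbb E\operatorname{tr}(X^\Gamma X')$, where $\Gamma$ transposes one tensor factor. Here $X$ and $X'$ are $P_{m,u}^{j_1}$ and $P_{m,u}^{j_2}$, with $j_1+j_2\le j$, multiplied on both sides by monomials from a fixed finite list.

The map $\Gamma$ preserves the Frobenius norm, so
$$|\mathbb E\operatorname{tr}(X^\Gamma X')|^2\le\mathbb E\operatorname{tr}(X^*X)\,\mathbb E\operatorname{tr}(X'^*X').$$
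As $m\to\infty$, these moments converge to those of the circular model, uniformly in $u$. Their limiting product is at most $Cb^{2j}$. Integrating over $u$ proves the bound on $\nu_1(x^j)$.

A compactly supported distribution with $\limsup_j|\nu(x^j)|^{1/j}\le b$ is supported in $[-b,b]$ [16, Lemma 4.9]. This applies to $\nu_1$.

**Step 3: Conclusion.** Take a smooth $h\ge0$ that equals one on $(-\infty,\beta']$ and vanishes near $[-b,b]$. Then $\nu_0(h)=\nu_1(h)=0$, so $\mathbb E[\operatorname{tr}h(P_m);\gamma\le4]=O(m^{-2})$. The order of $P_m$ is $O(m^2)$, and $\Pr(\gamma>4)$ is exponentially small. The lemma follows. ∎

### C.2 A Spectral Gap in the Limit

Identify $\mathcal F\otimes\mathcal F$ with the Hilbert–Schmidt operators on $\mathcal F$. The two tensor factors then act by left and right multiplication. All operators below have real matrices, so we use real vectors.

**Lemma C.2.** *Assume (6). Let $\mathsf c_1,\dots,\mathsf c_N$ be $l\times tl$ arrays whose entries are distinct circular operators. Let $\mathsf c'_1,\dots,\mathsf c'_N$ be $\tilde l\times t\tilde l$ arrays of the same kind. For every invertible $\mu\in\mathbb R^{N\times N}$, the map*
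$$(Z,Z')\mapsto\Big(\mathsf c_kZ'-\sum_j\mu_{kj}Z\mathsf c'_j\Big)_{k\le N}\tag{12}$$
*is bounded below on pairs of Hilbert–Schmidt operators.*

*Proof.* Split each array into its creation and annihilation parts. Left multiplication by $\mathsf c_k$ is then $\sqrt l\,(a_k+t^{1/2}\alpha_k^*)$. Right multiplication by $\mathsf c'_k$ is $(t\tilde l)^{1/2}(b_k+t^{-1/2}\beta_k^*)$.

Each of the four families $a_k,\alpha_k,b_k,\beta_k$ consists of isometries with orthogonal ranges. The first two act on the first tensor factor, and the last two on the second. Orthogonal mixing of the index $k$ preserves these relations. By the singular value decomposition, we may therefore take $\mu$ diagonal and positive.

**Step 1: The case $N-1>t+1/t$.** Suppose that (12) is not bounded below. Take an approximate null sequence, normalize its two components and each equation, and pass to an ultrapower. This gives unit vectors $x,y$ and numbers $u_k,v_k\ge0$ with $u_k^2+v_k^2=1$ such that
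$$\zeta_k:=v_kb_ky-u_ka_kx=u_kt^{1/2}\alpha_k^*x-v_kt^{-1/2}\beta_k^*y.$$
The ratios $v_k/u_k$ are fixed positive multiples of one another. So the products $u_kv_k$ are either all zero or all positive.

The first expression for $\zeta_k$ gives
$$\sum_k\|\zeta_k\|^2=N-\sum_k2u_kv_k\langle b_k^*x,a_k^*y\rangle\ge N-1.\tag{13}$$
The second gives, by Cauchy–Schwarz,
$$\sum_k\|\zeta_k\|^2\le t\sum_k\|\alpha_k^*x\|^2+t^{-1}\sum_k\|\beta_k^*y\|^2\le t+1/t.\tag{14}$$
This is a contradiction when $N-1>t+1/t$.

**Step 2: The case $N=3$, $t=1$.** Now (13) and (14) must be equalities.

Equality in (13) gives $b_k^*x=a_k^*y=:\xi_k$. Not all $\xi_k$ vanish, and $u_k=v_k$ whenever $\xi_k\ne0$. In particular, all $u_kv_k$ are positive.

Equality in (14) gives $x=\sum_ku_k\alpha_k\zeta_k$ and $y=-\sum_kv_k\beta_k\zeta_k$. Insert $\zeta_k=v_kb_ky-u_ka_kx$, and apply $b_j^*$ and $a_j^*$ respectively. With $T=\sum_ku_k^2\alpha_ka_k$ and $T'=\sum_kv_k^2\beta_kb_k$, we get
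$$(1+T)\xi_j=u_jv_j\alpha_jy,\qquad(1+T')\xi_j=u_jv_j\beta_jx.$$
So every $\xi_j$ is nonzero, $u_j^2=v_j^2=1/2$, and $\|T\|=\|T'\|=\sqrt3/2<1$.

Put $x'=(1+T)x$ and $y'=(1+T')y$, so that $y'\ne0$. Since $T$ and $T'$ act on different factors, the last display yields $\alpha_jy'=\beta_jx'$. Therefore $y'=\beta_j\alpha_j^*x'$ for every $j$. The ranges of $\beta_1$ and $\beta_2$ are orthogonal, so $y'=0$, a contradiction.

**Step 3: Reflection, for $N\ge4$.** Taking adjoints in (12) and multiplying by $\mu^{-1}$ shows that the conclusion for $t$ is equivalent to that for $1/t$. We show that it is also equivalent to that for $N-t$, when $0<t<N$.

Stack the arrays into columns $\mathsf c$ and $\mathsf c'$, so that (12) becomes $\mathsf cZ'-(\mu\otimes Z)\mathsf c'$. The column $\mathsf c$ is $\sqrt{Nl}$ times an isometry plus an operator of norm $\sqrt{tl}$. It is thus bounded below, and so is $\mathsf c'$. Let $\Pi$ and $\Pi'$ be their range projections. Eliminating $Z'$ shows that (12) is bounded below exactly when
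$$Z\mapsto(1-\Pi)(\mu\otimes Z)\Pi'$$
is bounded below. The adjoint of this expression has the same form, with $(\Pi,\Pi',\mu)$ replaced by $(1-\Pi',1-\Pi,\mu^\top)$.

The entries of $1-\Pi$ have the same joint moments as those of the range projection for the ratio $N-t$. Indeed, both are limits of uniformly distributed projections of the same rank. The same holds for $1-\Pi'$. Under faithful traces, equal moments give isomorphic $C^*$-algebras, and hence isomorphic minimal tensor products. This proves the equivalence.

Now write $t=l'/l$, with $l'\ge l$ after inversion. Condition (6) says that $l^2+l'^2-Nll'<0$. If $t>N/2$, replace $l'$ by $Nl-l'$. This integer is positive and smaller than $l'$, and the quadratic form is unchanged. After finitely many such steps and inversions, $1\le t\le N/2$. Then
$$t+1/t\le N/2+2/N<N-1,$$
and Step 1 applies. ∎

### C.3 Completion of the Proof

Band $k$ of the noiseless MSI is $\mathbf A\Lambda_k\mathbf B^\top$, where $\Lambda_k$ is block diagonal with blocks $\sum_n(P_{\rm M}\mathbf C_r)_{kn}\mathbf D_{r,n}$. Define
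$$\mathcal L_0(Z,Z')=m^{-1/2}(Z\Lambda_k-\Lambda_kZ')_k.$$

This map splits over the block positions $(r,s)$. For each position, choose $T\in\mathbb R^{N\times K_{\rm M}}$ with $TP_{\rm M}\mathbf C_r=I_N$ and $TP_{\rm M}\mathbf C_s$ invertible. Mixing the outputs by $T$ puts the limit of that block into the form (12). So the limit of $\mathcal L_0$ is bounded below. By Lemma C.1 applied to $\mathcal L_0^\top\mathcal L_0$, there is $c_0>0$ such that the number $\mathsf n_0$ of its eigenvalues below $c_0^2$ has bounded expectation.

Condition (6) implies $1/N<t<N$. So, with probability at least $1-Ce^{-cm}$, the mode-1 and mode-2 unfoldings of all cores have full row rank and singular values in $[c\sqrt m,C\sqrt m]$. Work on this event. The nonzero singular values of the noiseless MSI unfoldings then obey bounds of the same kind.

Let $\tau_0$ and $\sigma/\tau$ be small. The Weyl and Wedin inequalities show that $\hat U$ and $\hat V$ have $\sum_rL_r$ and $\sum_rM_r$ columns, and that
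$$\|\mathbf A-\hat U\hat U^\top\mathbf A\|+\|\mathbf B-\hat V\hat V^\top\mathbf B\|\le C\sigma.$$
Thus $\tilde A=\hat U^\top\mathbf A$ and $\tilde B=\hat V^\top\mathbf B$ are square, with bounded norms and inverses. Also $\|Y_k-\tilde A\Lambda_k\tilde B^\top\|\le\sigma\sqrt m$.

Let $\tilde{\mathcal L}$ be $\mathcal L$ with $Y_k$ replaced by $\tilde A\Lambda_k\tilde B^\top$. Then $\|\mathcal L-\tilde{\mathcal L}\|\le C\sigma$, and
$$\tilde{\mathcal L}(\tilde AZ\tilde A^{-1},\ \tilde B^{-\top}Z'\tilde B^\top)=\tilde A\,\mathcal L_0(Z,Z')\,\tilde B^\top.\tag{15}$$
The min–max principle gives $\dim\mathcal V\le\mathsf n_0$ once $C(\tau+\sigma)<c_0$. Hence $\dim\mathcal W\le\mathsf n:=K_{\rm M}\mathsf n_0$.

In (15), let $Z$ and $Z'$ be the coordinate projections onto block $r$. This produces a null vector $(Z_r,Z'_r)$ of $\tilde{\mathcal L}$ with bounded spectral norms, so its Frobenius norm is at most $C\sqrt m$. Its distance from $\mathcal V$ is therefore at most $C\sigma\sqrt m/\tau$.

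The matrix $\hat UZ_rY_k\hat V^\top$ is within $C\sigma m$ of $\sum_n(P_{\rm M}\mathbf C_r)_{kn}S_{r,n}$. Since $\|Y_k\|\le C\sqrt m$, it is also within $C\sigma m/\tau$ of $\mathcal W$. Applying a left inverse of $P_{\rm M}\mathbf C_r$ gives the bound for each $S_{r,n}$. ∎

## Appendix D. Proof of Theorem 4

Fix a band $X=UX^\circ V^\top$ of the SRI. Gaussian noise is rotation invariant, and Steps 1–3 commute with rotations. So $\mathcal W=U\mathcal W^\circ V^\top$, where $(X^\circ,\mathcal W^\circ)$ is independent of $(U,V)$. Condition on $X^\circ$, $\mathcal W^\circ$ and the footprints.

Apart from HSI noise, the image projected in Step 4 is
$$\mathcal KX=\frac{IJ}Q\sum_q\langle p_q,X\rangle\mathbf 1_{W_q}.$$
Whatever the footprints are, $\langle p_q,\mathbf 1_{W_q}\rangle=1$. So the operator $\mathcal K$ has trace $IJ$. By nonnegativity,
$$\|\mathcal K\|_F^2=\frac{(IJ)^2}{Q^2}\sum_{q,q'}\langle p_q,p_{q'}\rangle|W_q\cap W_{q'}|\le\frac{(IJ)^2w^2}{Q^2}\Big\|\sum_qp_q\Big\|_F^2.\tag{16}$$

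Let $H\in\mathcal W^\circ$ have unit Frobenius norm, and put $\xi=\langle UHV^\top,\mathcal K(UX^\circ V^\top)\rangle$. This is a matrix coefficient of $O(I)\times O(J)$ acting on $(\mathbb R^I)^{\otimes2}\otimes(\mathbb R^J)^{\otimes2}$, between the vectors $\mathcal K$ and $\mathcal T=H\otimes X^\circ$.

Each tensor square splits into three inequivalent, absolutely irreducible parts: scalar, traceless symmetric and antisymmetric. The scalar–scalar part gives $\mathbb E\xi=\langle H,X^\circ\rangle$. Schur orthogonality gives
$$\operatorname{Var}\xi=\sum_{\chi\text{ nontrivial}}\frac{\|\mathcal K_\chi\|_F^2\,\|\mathcal T_\chi\|_F^2}{\dim\chi}.$$

If neither factor of $\chi$ is scalar, then $\dim\chi\ge cm^4$ and $\|\mathcal T_\chi\|_F^2\le\|X\|_F^2\le Cm\|X\|^2$. If exactly one is scalar, then $\dim\chi\ge cm^2$ and
$$\|\mathcal T_\chi\|_F^2\le\|HX^{\circ\top}\|_F^2/J+\|H^\top X^\circ\|_F^2/I\le C\|X\|^2/m.$$
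Thus $\operatorname{Var}\xi\le C\|\mathcal K\|_F^2\|X\|^2/m^3$.

The HSI noise adds an uncorrelated term to $\xi$. Its variance is $IJ\sigma_{\rm H}^2w^2/Q$, because $\mathbb E\langle\mathbf 1_{W_q},UHV^\top\rangle^2=w^2/(IJ)$.

Sum over an orthonormal basis of $\mathcal W^\circ$, and use (16) and (A4). The estimate $\hat X$ satisfies
$$\frac{\mathbb E\|\hat X-X\|_F^2}{IJ}\le\frac{\mathbb E\operatorname{dist}(X,\mathcal W)^2}{IJ}+\frac{Cw^2}Q\,\mathbb E\Big[\dim\mathcal W\,\Big(\frac{\|X\|^2}m+\sigma_{\rm H}^2\Big)\Big].$$

Outside an event of probability $Ce^{-cm}$, we have $\|X\|^2\le Cm$, and Theorem 3 applies with $C\sigma$ in place of $\sigma$. There $\dim\mathcal W\le\mathsf n$. Also $\operatorname{dist}(X,\mathcal W)\le C\sigma m/\tau$, since the mismatch has Frobenius norm at most $C\sigma m$.

On the exceptional event, use $\dim\mathcal W\le IJ$, $\operatorname{dist}(X,\mathcal W)\le\|X\|_F$ and Cauchy–Schwarz. The resulting exponentially small terms are absorbed, because (A4) forces $Q\le\kappa IJ$. Summing over the bands completes the proof. ∎

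## Appendix E. Proof of Theorem 5

Each pixel lies in at most $w^2$ distinct windows. So $\sum_q\mathbb Ep_q\le1$ entrywise, $Q\le IJ$, and $\mathbb E\|\sum_qp_q\|_F^2\le2Q$. This verifies (A4).

**Step 1: The term $\sigma^2$.** Take $\mathbf C=I_\rho$ and $\sigma>0$, and reveal $U$, $V$ and the footprints. The $n_0\asymp m^2$ core entries are standard Gaussian and map isometrically to the SRI. Their posterior precision matrix has trace at most
$$n_0(1+\sigma^{-2})+\rho Q/\sigma_{\rm H}^2\le Cm^2/\sigma^2.$$
The trace of its inverse is at least $n_0^2$ divided by this quantity. Hence $\mathrm{MSE}\ge c\sigma^2$.

**Step 2: A window looks like the whole scene.** For a pixel $x$, let $z_x=(S_{r,n}(x))_{r,n}$. Reveal all the $z_x$, but not the footprints. The MSI then carries no information about $\mathbf C$.

Let $\varphi$ be the $\mathcal N(0,\sigma_{\rm H}^2I_\rho)$ density. Given the features, the spectra $y_q$ are independent with densities $f_q(\mathbf C^\top y)$, where
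$$f_q(y)=w^{-2}\sum_{x\in W_q}\varphi(y-z_x).$$
Write $f=f_q$ and $\bar f=\mathbb Ef$. We claim that, for some $\eta>0$,
$$\operatorname{Var}f(y)+\sum_i\operatorname{Var}\partial_if(y)\le Cw^{-2}e^{-\eta|y|^2}\bar f(y).\tag{17}$$

A reflection in $U$ or $V$ can be absorbed into a core, so we may take $U\in SO(I)$ and $V\in SO(J)$. These groups satisfy a Poincaré inequality with constant $C/m$ [21], and the cores satisfy one with constant 1. Put $\Xi=1+\max_{r,n}\|\mathbf D_{r,n}\|^2/m$. For smooth $h$ with bounded derivatives, the chain rule gives
$$\operatorname{Var}\Big(w^{-2}\sum_{x\in W_q}h(z_x)\Big)\le Cw^{-2}\,\mathbb E\big[\Xi\,|\nabla h(z_x)|^2\big].$$
The right side does not depend on $x$. Apply this to $\varphi(y-\cdot)$ and its first derivatives, noting that $|\nabla\varphi|^2+|\nabla^2\varphi|^2\le C\varphi^{3/2}$.

Given $(U,V)$, the coordinates of $z_x$ are independent centered Gaussians with variances $v_i\in[0,1]$. For fixed $s>0$,
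$$\mathbb E[\varphi(y-z_x)^s\mid U,V]\asymp\exp\Big(-\sum_i\frac{y_i^2}{2(v_i+\sigma_{\rm H}^2/s)}\Big).$$
All moments of $\Xi$ are bounded in $m$. Hölder's inequality with exponent $1+\sigma_{\rm H}^2/6$ therefore gives
$$\mathbb E[\Xi\,\varphi(y-z_x)^{3/2}\mid U,V]\le C\exp\Big(-\sum_i\frac{y_i^2}{2(v_i+5\sigma_{\rm H}^2/6)}\Big)\le Ce^{-\eta|y|^2}\,\mathbb E[\varphi(y-z_x)\mid U,V].$$
Averaging over $(U,V)$ proves (17). The case $s=1$ also shows that $\bar f(y)\ge ce^{-C|y|^2}$.

**Step 3: Part (a).** Let $O_\theta$ rotate the first two coordinates by the angle $\theta$. Both coordinates belong to the first material, so $\bar f$ is invariant under $O_\theta$. Hence $\dot f=y_1\partial_2f-y_2\partial_1f$ has mean zero. We bound the Fisher information $\mathcal I=\int\dot f^2/f$.

By (17), the event $f(y)\ge\bar f(y)/2$ contributes at most $Cw^{-2}|y|^2e^{-\eta|y|^2}$ to $\mathbb E[\dot f(y)^2/f(y)]$.

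The complementary event has probability at most $Cw^{-2}e^{-\eta|y|^2}/\bar f(y)$, by Chebyshev's inequality. On it, the Cauchy–Schwarz and Jensen inequalities give
$$\frac{|\nabla f|^2}f\le\frac2{\sigma_{\rm H}^2}f\log\frac{\varphi(0)}f\le\frac2{\sigma_{\rm H}^2}\bar f\log\frac{\mathrm e\,\varphi(0)}{\bar f}\le C(1+|y|^2)\bar f.$$
Integrating both contributions over $y$ yields $\mathbb E\,\mathcal I\le C/w^2$.

The Fisher information is constant along the rotation orbit. So the squared Hellinger distance between $f$ and $f(O_\theta^\top\cdot)$ is at most $\theta^2\mathcal I/4$. For all $Q$ spectra together, its expectation is at most $C\theta^2Q/w^2$.

Take $\theta^2=c\min\{1,w^2/Q\}$ with $c$ small. With probability at least $1/2$ over the features, two things hold:

- the data laws for $\mathbf C=I_\rho$ and $\mathbf C=O_\theta$ are within total variation distance $1/2$;
- the two SRIs are at squared distance at least $c\theta^2IJ$.

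Le Cam's two-point inequality, applied conditionally on the features, gives $\mathrm{MSE}\ge c\theta^2$ for one of the two matrices. Together with Step 1, this proves (a).

**Step 4: Part (b).** Let $O$ exchange the first two blocks of $N$ coordinates. The choices $\mathbf C=I_\rho$ and $\mathbf C=O$ give the same $P_{\rm M}$. Since $L_1=L_2$, the density $\bar f$ is invariant under $O$.

By (17), the expected squared Hellinger distance from $\bar f$ to either $f$ or $f(O^\top\cdot)$ is at most $\int\operatorname{Var}f/\bar f\le C/w^2$. So, when $Q\le cw^2$, the two data laws are close. The two SRIs are at squared distance at least $cIJ$ with probability at least $3/4$. The two-point argument of Step 3 gives $\mathrm{MSE}\ge c$. ∎
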